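# Inverse Optimisation with an Unknown Monotone Choice Law: Minimax Recovery of Hidden Decision Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood based inverse optimisation assumes a formula, such as the Gibbs law, for the way a decision maker errs. We replace the formula by the assumption that the density of a decision is a nonincreasing function of its cost. The cost is linear and the feasible sets are known convex bodies in $\mathbb R^d$. Our main theorem concerns $n$ independent decisions drawn from one such law on one body, with probability at least $3/4$ on the cheaper half of the body. Once $n\ge Cd^2\log^5n$, a rule that does not know the law finds, with probability $9/10$, a decision whose suboptimality is at most $C(d\sqrt{\log d/n}+d^2\log^5n/n)$ times the agent's mean suboptimality. The constant is absolute, and the leading term cannot be improved even for Gibbs agents of known temperature. We do not claim that this rule is computationally efficient. A second, closed form estimator recovers the cost direction at the minimax rate over bodies of given aspect ratio and agents at a given distance from uniform choice, allowing drift, dependence and contamination. Finally, we give exact confidence sets for independent decisions. For a Gibbs agent on a fixed body, their asymptotic loss of efficiency, summed over all directions, is bounded by an absolute constant.

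**Keywords:** inverse optimisation; bounded rationality; satisficing; minimax rates; semiparametric inference; log concave measures

## 1. Introduction

Consider a production planner whose weekly plans are on record. In quiet weeks she searches carefully and comes close to the cheapest plan. In busy weeks she accepts the first plan that meets a target, and occasionally she takes any feasible plan at all. An analyst who reads the record wants to learn her costs and, if possible, to plan better than she does. The analyst may believe that cheaper plans are more likely than dearer ones, but has no basis for saying how much more likely.

Behera [1] makes inference possible by supplying a formula. Decisions have density proportional to $\exp(-\langle c,x\rangle/\tau)$ on the feasible set, and this Gibbs likelihood yields a posterior for the cost $c$. That paper also acknowledges the weakness of the approach. Under a wrong formula the posterior settles on a pseudo true cost, and tempering cannot remove the bias. In its experiments, replacing five per cent of the decisions by uniform noise lowers the coverage of a 95 per cent interval to 39 per cent.

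### The Gap This Paper Closes

We ask how much the behavioural formula is worth. Without it the analyst must learn from an arbitrary mixture of levels of precision, each of which sees a differently shaped part of the feasible set. We show that, in three precise senses, the formula is worth very little. Our contributions are the following.

- (i) We prove that a competent monotone agent on any fixed convex body can be improved upon by a factor of order $d\sqrt{\log d/n}$, up to a term of order $d^2\log^5n/n$ that must be small (Theorem 1). No bound on conditioning, temperature or smoothness is needed. A lower bound matching the leading term holds for Gibbs agents of known temperature (Theorem 2). This is the main result.
- (ii) We show that the mean inward normal of the nearest constraint is an exact nonnegative multiple of the cost vector. Its sample version is minimax optimal for given aspect ratio and given distance from uniform choice, including under contamination (Theorem 3).
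- (iii) We construct confidence sets with exact coverage for independent decisions. For a Gibbs agent on a fixed body they lose, asymptotically, only a bounded number of parameters' worth of information (Theorem 4).
- (iv) We show that the Gibbs fit preserves every cost direction under uniform contamination only when the feasible set is an ellipsoid (Proposition 1).

**Table 1.** Assumptions and guarantees in representative work.

| Work | Assumption on decisions | Guarantee |
|---|---|---|
| Behera [1] | Gibbs law | Asymptotic normality and coverage |
| Chan et al. [5] | Specified noise in decision or objective | Posterior consistency |
| Fatemi et al. [7] | Exact optimality | Generalisation error of order $d/n$ |
| Kitaoka [8] | Some weight yields dominating optima | Componentwise improvement |
| This paper | Density nonincreasing in cost | Minimax rates and exact coverage |

Section 2 reviews related work and Section 3 fixes the setting. Section 4 defines the procedures and Section 5 states their guarantees. Sections 6 and 7 discuss and conclude. All proofs are in Appendix A.

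## 2. Related Work and Positioning

### 2.1. Inverse Optimisation

The classical problem takes decisions to be optimal [2], and sharp generalisation bounds are now known for that case [7]. Noisy decisions have been modelled through additive error [3,6], bounded suboptimality [4] and parametric likelihoods [1,5]. Online methods tolerate suboptimal decisions but measure regret against the agent's own actions [9]. Kitaoka [8] learns weights whose optima dominate the observed decisions componentwise. Our target is different, namely suboptimality under the true hidden cost that is a vanishing fraction of the agent's. We know of no earlier minimax theory for this target under an unknown choice law.

### 2.2. Choice Models with an Unknown Link

Our model consists exactly of the mixtures of satisficing rules [10] that choose uniformly among acceptable decisions. Its analogue for finite menus is Manski's model [11], whose maximum score estimator converges at the cube root rate [12].

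Removing an unknown link by integration by parts is the idea behind average derivative estimation [13] and non-Gaussian component analysis [14]. Distance to the boundary is used as a weight in truncated score matching [15]. The identity in Lemma 1 belongs to this family. What we add is a lower bound on its signal for every body and every monotone law. Proposition 1 parallels the role of elliptical designs in [16].

### 2.3. Statistical and Geometric Tools

The rule of Theorem 1 combines minimum distance estimation [17], a one step correction [20] and resilient trimming [18]. Its sharp logarithm comes from Bizeul's recent mean width theorem [24]. The new steps are the selection of a scale at which the agent is informative and a dimension free linearisation at that scale. Theorem 4 uses conditional randomisation, as in [19], and its new part is the efficiency bound.

## 3. Problem Setting

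Let $K\subset\mathbb R^d$, $d\ge2$, be a known convex body of volume $|K|$, and let $c\ne0$ be the hidden cost. The suboptimality of $x\in K$ is
$$\gamma_c(x)=\langle c,x\rangle-\min_{y\in K}\langle c,y\rangle .$$
For $v\in(0,1]$, the *cap* $K_c(v)=\{x\in K:\gamma_c(x)\le h_c(v)\}$ is the cheapest part of $K$ of volume $v|K|$, and $h_c(v)$ is its height. We write $U_{c,v}$ for the uniform law on this cap.

**Assumption 1** (Monotone choice). *The law $P$ of a decision has a density on $K$ that is a nonincreasing function of $\langle c,x\rangle$.*

By the layer cake formula, this is equivalent to
$$P=P_{c,\nu}=\int U_{c,v}\,\nu(dv)\tag{1}$$
for some probability measure $\nu$ on $(0,1]$. The class contains all Gibbs laws, the uniform law, and all their mixtures. It therefore covers random temperatures and the contamination experiment of [1]. Since the uniform law says nothing about $c$, Theorem 1 also uses the following condition.

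**Assumption 2** (Competence). *$P(K_c(1/2))\ge3/4$.*

The agent's mean suboptimality is $\Delta=\int\gamma_c\,dP$. A sample is *contaminated at level* $\varepsilon$ if it is drawn independently from $(1-\varepsilon)P+\varepsilon P'$, with $P'$ arbitrary.

The letter $C$ denotes positive absolute constants that may change from line to line. The symbols $\lesssim$ and $O(\cdot)$ hide only such constants. A law is *isotropic* if it has mean zero and identity covariance, and a body is isotropic if its uniform law is.

## 4. The Procedures

### 4.1. The Nearest Constraint

Let $\mathbf n_K(x)$ be the gradient of $\operatorname{dist}(x,\partial K)$, which is a unit vector for almost every $x\in K$. For a polytope it is the inward normal of the nearest constraint. Where it is undefined we assign any unit vector. The *aspect ratio* $\kappa(K)$ is the diameter of $K$ divided by its inradius.

**Lemma 1** (Mean normal). *Let $|c|=1$, let $P$ satisfy Assumption 1, and let $\alpha$ be its total variation distance from the uniform law on $K$. Then*
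$$\int\mathbf n_K\,dP=\lambda c,\qquad \lambda\ge\frac{\alpha}{d\,\kappa(K)} .$$

Given decisions $x_i$ on bodies $K_i$, we therefore set
$$\bar{\mathbf n}=\frac1n\sum_{i=1}^n\mathbf n_{K_i}(x_i),\qquad \hat c=\bar{\mathbf n}/|\bar{\mathbf n}|,\tag{2}$$
with any unit vector as $\hat c$ if $\bar{\mathbf n}=0$. For polytopes this takes one pass through the constraints per decision.

### 4.2. A Rule for Arbitrary Geometry

A precise agent works in a small cap whose shape may be unlike that of $K$. The next rule finds the relevant cap and works in its coordinates. Let $\mathcal A$ be the class of intersections of at most four halfspaces.

**Algorithm 1** (Improving on a monotone agent). The inputs are $K$, $\varepsilon$ and the decisions. Appendix A.3 specifies each step fully.

1. *Fit.* Let $P_n$ be the empirical law of the first $\lceil n/2\rceil$ decisions. Choose $Q=P_{b,\nu}$ that minimises $\sup_{A\in\mathcal A}|\sqrt{Q(A)}-\sqrt{P_n(A)}|$ to within $1/n$.
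2. *Select a scale.* If $Q$ puts substantial weight on extremely low caps, return a minimiser of $\langle b,\cdot\rangle$. Otherwise choose a cap $D$ of $b$ inside which the density of $Q$ falls appreciably.
3. *Correct.* Use coordinates $(s,z)$ in which $D$ is isotropic and $s$ increases with $\langle b,x\rangle$. Let $p(s)$, $m_s$ and $\Sigma_s$ be the normalised area, centroid and covariance of the section of $D$ at $s$. For a smooth window $\omega$, evaluate
$$N(s,z)=\frac1{p(s)}\Big(\omega'(s),\ -\omega(s)\Sigma_s^{-1}(z-m_s)\Big)\tag{3}$$
at the remaining decisions, with $N=0$ outside the window.
4. *Optimise.* Take a trimmed average of these vectors as the cost, and return its minimiser $\hat x$ over $K$.

### 4.3. Resampling on Level Sets

For a unit vector $b$, let $m_i(b)$ and $V_i(b)$ be the centroid and covariance of the section $\{y\in K_i:\langle b,y\rangle=\langle b,x_i\rangle\}$. Put
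$$Z(b)=\sum_i\big(x_i-m_i(b)\big),\qquad W(b)=Z(b)^\top\Big(\sum_iV_i(b)\Big)^{+}Z(b),$$
where $+$ denotes the pseudoinverse. Let $W_\delta(b)$ be the $1-\delta$ quantile of this statistic when each $x_i$ is redrawn independently and uniformly on its own section. The confidence set is
$$\mathcal S=\{b:W(b)\le W_\delta(b)\}.$$
It treats $b$ and $-b$ alike, and the sign can be estimated from (2).

## 5. Theoretical Analysis

### 5.1. When the Gibbs Fit Keeps Its Direction

The Gibbs estimate of the cost direction does not depend on the assumed temperature [1]. This robustness rarely extends to mixtures.

**Proposition 1** (Only ellipsoids). *Fit the Gibbs model, with an unrestricted cost vector, to a proper mixture of a Gibbs law and the uniform law on $K$. The pseudo true cost is parallel to the true cost, for every true cost and every mixing proportion, if and only if $K$ is an ellipsoid.*

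### 5.2. Improving on the Agent

**Theorem 1** (Main theorem). *Let $K\subset\mathbb R^d$ be any convex body, and let $P$ satisfy Assumptions 1 and 2. Suppose that $n\ge3$ decisions are observed, contaminated at a known level $\varepsilon\ge0$, and that $d(d/n+\varepsilon)\log^5n\le1/C$. Then, with probability at least $9/10$, Algorithm 1 returns $\hat x\in K$ with*
$$\gamma_c(\hat x)\le C\Delta\left[d\sqrt{\frac{\log d}{n}}+d\Big(\frac dn+\varepsilon\Big)\log^5n\right].\tag{4}$$

*Outline (proof in Appendix A.3).* The fit aligns $b$ with $c$ in the geometry of the selected cap. The mean of (3) is then parallel to $c$ up to the square of the alignment error and logarithmic factors. The remaining noise is nearly Gaussian, so its effect on the decision is governed by the mean width of a cap.

**Theorem 2** (Lower bound). *For each $d\ge3$ there is a polytope with the following property. For every $n$, every $\varepsilon\in[0,1/2]$ and every decision rule, there are a Gibbs agent of temperature one satisfying Assumption 2 and a contamination of level $\varepsilon$ such that, with probability at least $1/4$,*
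$$\gamma_c(\hat x)\ge\frac{\Delta}{C}\min\Big\{1,\ d\sqrt{\frac{\log d}{n}}+d\varepsilon\Big\}.$$

Take $\varepsilon=0$ and suppose that we want suboptimality $\zeta\Delta$, with $\zeta\le1/C$. The worst case number of decisions required is of order $d^2\log d/\zeta^2$ up to logarithmic factors. It is of exactly this order when also $\zeta\le1/\log^4d$. These statements hold whether the analyst knows the Gibbs law and its temperature or knows only Assumptions 1 and 2.

### 5.3. Varying Contexts, Drift and Dependence

**Theorem 3** (Closed form recovery). *Let $|c|=1$. Suppose that, given the past, $x_i$ satisfies Assumption 1 on a body $K_i$ with $\kappa(K_i)\le\kappa$. Both the body and the choice law may depend on the past. Suppose that the total variation distances of these conditional laws from uniform have average at least $\alpha>0$ almost surely. If at most $\varepsilon n$ records are then replaced arbitrarily, the estimator (2) satisfies, with probability at least $1-\delta$,*
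$$|\hat c-c|\le\frac{2d\kappa}{\alpha}\left(\sqrt{\frac{8\log(2/\delta)}{n}}+2\varepsilon\right).\tag{5}$$

*Conversely, let $d\ge3$, $\kappa\ge6$, $\alpha\le1/4$, $\delta\le1/8$ and $\varepsilon\le1/2$. For every estimator there is a Gibbs agent on a fixed body, satisfying these hypotheses and contaminated at level $\varepsilon$, for which the error is at least*
$$\frac1C\min\Big\{1,\ \frac{d\kappa}{\alpha}\Big(\sqrt{\log(1/\delta)/n}+\varepsilon\Big)\Big\}$$
*with probability at least $\delta$.*

By Hoeffding's inequality for the number of outliers, (5) also covers random contamination, with a larger constant. The two bounds therefore match in every parameter.

### 5.4. Exact Coverage and Its Price

For a Gibbs decision $X$ with covariance $\Sigma$, define on $c^\perp$ the matrices
$$I_0=\mathbb E\operatorname{Cov}(X\mid\langle c,X\rangle),\qquad I_1=\Sigma-\frac{\Sigma cc^\top\Sigma}{c^\top\Sigma c}.$$
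Here $I_1/\tau^2$ is the Fisher information for the direction of $c$ in the Gibbs model with unknown scale. It governs both the likelihood ratio test and the limiting posterior of the direction.

**Theorem 4** (Exact and nearly efficient confidence sets). *Let $|c|=1$.*

*(a) If the $x_i$ are independent and each satisfies Assumption 1 on a nonrandom body $K_i$, with its own choice law, then $\mathbb P(c\in\mathcal S)=1-\delta$.*

*(b) Fix $K$, $\tau$ and $h\perp c$. If the $x_i$ are independent Gibbs decisions on $K$ with cost $c+h/\sqrt n$, then $W(c)$ converges in law to a noncentral $\chi^2_{d-1}$ variable with noncentrality $h^\top I_0h/\tau^2$. The threshold $W_\delta(c)$ converges in probability to the $1-\delta$ quantile of the central $\chi^2_{d-1}$ law.*

*(c) For every $K$, $c$ and $\tau$, the eigenvalues $e_1,\dots,e_{d-1}$ of $I_1^{-1}I_0$ satisfy*
$$1/C\le e_i\le1,\qquad\sum_i(1-e_i)\le C .$$

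In particular $\operatorname{tr}(I_0^{-1}I_1)\le d-1+C$. In this asymptotic sense, giving up the Gibbs formula costs no more than adding a bounded number of parameters.

## 6. Discussion

### 6.1. Merits

The guarantees concern the true cost, with no pseudo true value to interpret. The bound (4) is affine invariant and relative to the agent's own performance, so it does not deteriorate as the agent becomes more precise. Estimator (2) has bounded influence and needs no partition function.

### 6.2. Limitations

Assumption 1 requires equally costly decisions to be equally likely. It generally excludes additive measurement error and randomly perturbed objectives. The feasible sets must be known, convex and full dimensional. Theorem 1 concerns one fixed body, and we give no polynomial time implementation of its first step. The efficiency statement in Theorem 4 is local and asymptotic.

### 6.3. Directions for Future Work

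It remains open whether (4) can be attained in polynomial time and whether its factor $\log^5n$ can be removed. A version of Theorem 1 for varying feasible sets would also be valuable.

## 7. Conclusions

For linear costs on convex bodies, the assumption that the decision density decreases with cost does nearly all the statistical work of the Gibbs formula. Under the conditions stated above it gives the same leading worst case rates and exact confidence sets. A competent agent can be outperformed without any formula for how that agent errs.

## Appendix A. Proofs

### Appendix A.1. Tools

We use the log concavity of marginals of log concave functions, together with the following results.

- **(F1)** A log concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [21]. An isotropic body in $\mathbb R^d$ lies in the ball of radius $d+1$ [22].
- **(F2)** An isotropic log concave density $f$ in dimension at most three satisfies $f(x)\le Ce^{-|x|/C}$ everywhere, and $f\ge1/C$ on the ball of radius $1/C$ [21,23].
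- **(F3)** If $B\subset\mathbb R^d$ is an isotropic body and $G$ is standard Gaussian, then $\mathbb E\max_{x\in B}\langle G,x\rangle\le Cd\sqrt{\log d}$ [24, Theorem 1.1].
- **(F4)** For $n\ge3$ independent draws from a law $P$ and a class of VC dimension $O(d)$, with probability at least $0.99$ we have $\sup_A|\sqrt{P_n(A)}-\sqrt{P(A)}|\le C\sqrt{d\log n/n}$. This follows from the relative deviation inequalities in [25, Theorem 5.1].
- **(F5)** The sum of $n$ independent, identically distributed, centred vectors in $\mathbb R^d$ of norm at most $B$ is within quadratic Wasserstein distance $5\sqrt d\,B(1+\log n)$ of the centred Gaussian with the same covariance [26].

**Lemma 2** (Sections). *Let $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ have an isotropic log concave density $f$. Let $p$ and $\sigma$ be the density and quantile function of $s$. Let $m_s$ and $\Sigma_s$ be the conditional mean and covariance of $z$, and put $I=[\sigma(1/32),\sigma(31/32)]$.*

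*(a) We have $\sigma(v')-\sigma(v)\ge v'-v$ for $v'>v$. Also $I\subset[-6,6]$, and $p\ge1/C$ on $I$.*

*(b) Let $d\le3$ and $s,t\in I$. Then $f\ge1/C$ on a ball of radius $1/C$ about some point $(s,z_s)$ with $|z_s|\le C$, and*
$$\int(1+|z|^2)\,|f(s,z)-f(t,z)|\,dz\le C|s-t|.\tag{6}$$

*(c) In every dimension, $p$, $m_s$, $\Sigma_s$ and $\Sigma_s^{-1}$ are bounded by $C$ and $C$-Lipschitz on $I$, in Euclidean or operator norm. Moreover $\mathbb E[e^{|\langle y,z\rangle|/C}\mid s]\le C$ for $s\in I$ and $|y|=1$.*

**Proof.** (a) The first two claims follow from (F1) and Chebyshev's inequality. Each of the bounded intervals $[\sigma(1/128),\sigma(1/64)]$ and $[\sigma(63/64),\sigma(127/128)]$ has mass $1/128$, so each contains a point where $p\ge1/C$. Log concavity gives the same bound between these points.

(b) The bound just proved and the decay in (F2) give points of norm at most $C$, at levels $\sigma(1/64)$ and $\sigma(63/64)$, where $f\ge1/C$. Hence $f\ge1/C$ on the convex hull of these points and the central ball in (F2). This hull contains the required balls, say of radius $r_0$.

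Suppose first that $f=e^{-\Psi}$ is smooth and positive. Compare $\Psi(s\pm r_0,z_s)\le C$ with the tangent plane of $\Psi$ at $(s,z)$. Since $\Psi\ge-C$,
$$r_0|\partial_s\Psi(s,z)|\le C+\langle\nabla_z\Psi(s,z),z-z_s\rangle .$$
Multiply by $(1+|z|^2)f$ and integrate by parts in $z$. By (F2) this gives $\int(1+|z|^2)|\partial_sf|\,dz\le C$, and hence (6). For general $f$, convolve with a small Gaussian. The upper bound and the lower bounds on smaller balls persist, and dominated convergence gives (6) in the limit.

(c) Apply (F2) and (6) to the planar marginal $(s,\langle y,z\rangle)$. On $I$ the conditional density of $\langle y,z\rangle$ at $u$ is at most $Ce^{-|u|/C}$. This gives the exponential moment and bounds the conditional variance above and below. By (6), $p$ and the first two conditional moments are Lipschitz. All these bounds are uniform in the unit vector $y$. ∎

**Lemma 3.** *Let $f\ge0$ be affine on a convex body in $\mathbb R^d$. If $f\le h$ on at least $1/100$ of the volume, then $f\le Cdh$ on the whole body.*

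**Proof.** By (F1), the standard deviation of $f$ is at most $100h$, and its range is at most $2(d+1)$ standard deviations. ∎

### Appendix A.2. The Closed Form Estimator

**Proof of Lemma 1.** The function $\varphi=\operatorname{dist}(\cdot,\partial K)$ is concave on $K$ and vanishes on $\partial K$. Let $r$ be the inradius and $H=\max_K\gamma_c$. Let $F$ be the distribution function of $\gamma_c$ under the uniform law.

Fix $v<1$ and put $t=h_c(v)$. The divergence theorem gives
$$\int\nabla\varphi\,dU_{c,v}=\frac{F'(t)\,\bar\varphi(t)}{v}\,c,$$
where $\bar\varphi(t)$ is the average of $\varphi$ on the section $\{\gamma_c=t\}$. For $v=1$ the integral is zero.

Join the centre of an inscribed ball of radius $r$ to a minimiser and to a maximiser of the cost. Concavity shows that $\varphi\ge r\min(t,H-t)/H$ somewhere on the section. On a convex set of dimension $d-1$, a nonnegative concave function has average at least $1/d$ of its maximum, by comparison with a cone. Hence
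$$\bar\varphi(t)\ge\frac{r\min(t,H-t)}{dH}.$$

Since $1-F$ is log concave, $F'(t')\le F'(t)/(1-F(t))$ for $t'\le t$. Integrating gives $v(1-v)\le tF'(t)$. By symmetry, $v(1-v)\le(H-t)F'(t)$. The coefficient of $c$ above is therefore at least $(1-v)/(d\kappa(K))$.

Now integrate against $\nu$ in (1). Convexity of total variation gives $\int(1-v)\,\nu(dv)\ge\alpha$. ∎

**Proof of (5).** Before corruption, the $i$th normal has conditional mean $\lambda_ic$, and the average $\bar\lambda$ of the $\lambda_i$ is at least $\alpha/(d\kappa)$. The martingale differences have norm at most 2. By Pinelis's inequality [27], their sum has norm at least $t$ with probability at most $2e^{-t^2/(8n)}$. Corruption moves $\bar{\mathbf n}$ by at most $2\varepsilon$. Thus, with probability at least $1-\delta$,
$$|\bar{\mathbf n}-\bar\lambda c|\le\sqrt{8\log(2/\delta)/n}+2\varepsilon .$$
Finally, $|\hat c-c|\le2|\bar{\mathbf n}-\bar\lambda c|/\bar\lambda$. ∎

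### Appendix A.3. Proof of the Main Theorem

Put
$$L=\log n,\qquad\rho=d/n+\varepsilon,\qquad\eta^2=C_0\rho L,$$
with $C_0$ a large absolute constant. By hypothesis $d\rho L^5$ is below an absolute constant, which we choose last and as small as needed. In particular $n$ is large, $d^2\le n$ and $2\eta\le1/100$. If a construction below fails, which happens only on the excluded events, the algorithm returns any point of $K$.

**Step 1. The fit.** We may choose $Q$ from a fixed countable family that is dense in total variation, so the choice is measurable. The class $\mathcal A$ has VC dimension $O(d)$, and contamination changes each $\sqrt{P(A)}$ by at most $\sqrt\varepsilon$. By (F4) and the triangle inequality, with probability at least $0.99$,
$$|\sqrt{P(A)}-\sqrt{Q(A)}|\le\eta\qquad(A\in\mathcal A).\tag{7}$$
We condition on a first half of the sample for which (7) holds. Then $|P(A)-Q(A)|$ is at most $1/100$, and also at most $2\eta\sqrt{Q(A)}+\eta^2$.

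Among sets of a given volume, a monotone law gives the largest mass to its own cap. It follows that
$$|P(K_c(v))-Q(K_b(v))|\le1/100\qquad(0<v\le1).$$
In particular $Q(K_b(1/2))\ge0.74$. Since $Q(K_b(v))=\int\min(1,v/v')\,\nu(dv')$, this forces $\nu(0,3/4]\ge1/5$.

Let $v_0=\inf\{v:\nu(0,v]\ge1/10\}$, so that $0<v_0\le3/4$. Then $Q(K_b(v_0/2))\le0.55$. Hence $P$ gives mass at least $0.44$ to the complement of $K_b(v_0/2)$, and also to the complement of $K_c(v_0/2)$. The second fact gives
$$h_c(v_0/2)\le3\Delta.\tag{8}$$

**Step 2. Scales.** For $j\ge0$ define
$$v_j=2^{-j}v_0,\qquad h_j=h_b(v_j),\qquad\ell_j=h_j-h_{j+1},\qquad w_j=\nu(v_{j+1},v_j].$$
The volume of a cap is log concave in its height, so $\ell_j$ is nonincreasing. Shrinking a cap towards a minimiser shows that $h_{j+1}\le2^{-1/d}h_j$, so $h_j\le2d\ell_j$. The number
$$k_j=\#\{i\ge j:\ell_i\ge\ell_j/2\}$$
therefore lies between $1$ and $4d$.

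Let $J$ be the first index with $\ell_J\le\ell_1/n^2$. Split the indices $1\le j<J$ into $O(L)$ consecutive groups according to the dyadic size of $\ell_j$. Each group has at most $4d$ members, and its $i$th member from the end has $k_j\ge i$. Thus
$$\sum_{j<J}1/k_j\lesssim L^2.\tag{9}$$

**Step 3. The case of very low caps.** Suppose that $\sum_{j<J}w_j<1/20$. In this case the algorithm returns a minimiser $\hat x$ of $\langle b,\cdot\rangle$.

We have $\nu(0,v_J]\ge1/20$, so $P(\gamma_b\le h_J)\ge1/25$. The mixing measure of $P$ therefore gives weight at least $1/50$ to those $v$ with $U_{c,v}(\gamma_b\le h_J)\ge1/50$. For each such $v$, Lemma 3 gives $\gamma_b\le Cdh_J$ on $K_c(v)$. Dilating about a minimiser of $c$, and using $\gamma_b\ge0$, we obtain
$$\gamma_b\le Cdh_J\big(1+\gamma_c/h_c(v)\big)\quad\text{on }K.$$
Integrate against $P$. Since $\int\gamma_b\,dP\ge0.44h_1$ and $h_J\le2dh_1/n^2$, we find $h_c(v)\le C\Delta d^2/n^2$.

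So the halfspace $\{\gamma_c\le C\Delta d^2/n^2\}$ has $P$ mass at least $1/50$, and hence $Q$ mass at least $1/100$. It therefore occupies at least $1/100$ of some cap of $b$. That cap contains $\hat x$, and Lemma 3 gives $\gamma_c(\hat x)\lesssim\Delta d^3/n^2$. This implies (4).

**Step 4. Selecting a scale.** From now on $\sum_{j<J}w_j\ge1/20$. Put
$$a_i=(i+1)^{-2}+\frac1{k_iL^2},\qquad a_j^*=\sum_{i\ge0}2^{-|i-j|/2}a_i .$$
By (9) and the bound $a_i\le2$, we have $\sum_{j<J}a_j^*\le C$. Let $j'$ maximise $w_i/a_i^*$ over $i<J$, so that $w_{j'}\ge a^*_{j'}/C$. Let $j$ maximise $2^{-|i-j'|/2}w_i$ over all $i\ge0$, and write $w=w_j$ and $k=k_j$.

Then $w\ge2^{|j-j'|/2}w_{j'}\ge a_j/C$. Together with the triangle inequality for $|i-j'|$, this gives
$$w\ge\frac1{C(j+1)^2},\qquad w\ge\frac1{CkL^2},\qquad w_i\le2^{|i-j|/2}w\quad(i\ge0).\tag{10}$$

Let $D=K_b(4v_j/3)$, with uniform law $\mu$. Use the coordinates of Algorithm 1 and the notation of Lemma 2. The caps $K_b(v_{j+1})$ and $K_b(v_j)$ end at $s=\sigma(3/8)$ and $s=\sigma(3/4)$.

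On $D$, the law $Q$ has a nonincreasing density $q(s)$ with respect to $\mu$. Only caps with $v>v_{j+5}$ reach the levels in $I$. By (10),
$$q\lesssim2^{-j}+\sum_{i\le j+4}2^{i-j}w_i\lesssim w\ \text{ on }I,\qquad(-dq)\big([\sigma(3/8),\sigma(3/4)]\big)\ge w.\tag{11}$$

Define $\vartheta=C\eta/\sqrt w$, with the constant supplied by the next step. By (10),
$$\vartheta^2L^2\lesssim k\rho L^5\le4d\rho L^5,\tag{12}$$
so $\vartheta L$ is as small as we wish. By (7) and (11),
$$|P(A)-Q(A)|\lesssim\eta\sqrt w\quad\text{for all }A\in\mathcal A\text{ contained in }\{s\in I\}.\tag{13}$$

**Step 5. Alignment.** The true cost is an increasing affine function of $s\cos\chi+u\sin\chi$. Here $\chi\in[0,\pi]$, and $u$ is the coordinate of $z$ along some unit vector. Let $f$ be the density of $(s,u)$ under $\mu$, and let $r_0\le1/32$ be an absolute radius allowed by Lemma 2(b).

By (11), some interval of length $r_0/2$, centred at a point $s_0\in[\sigma(3/8),\sigma(3/4)]$, has $(-dq)$ mass at least $w/C$. Take a disc of radius $r_0$, centred at level $s_0$, on which $f\ge1/C$. Let $\varphi\ge0$ be a fixed smooth bump, equal to one on the concentric disc of radius $r_0/2$ and supported in that of radius $3r_0/4$.

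Put $\psi=\nabla\varphi/f$. Integration by parts gives
$$\int\psi\,dQ=\lambda_Q(1,0),\qquad\int\psi\,dP=\lambda_P(\cos\chi,\sin\chi),$$
with $\lambda_Q\ge w/C$ and $\lambda_P\ge0$.

The function $1/f$ is convex and bounded on the disc. On the support of $\varphi$ it is therefore $C$-Lipschitz, and its distributional second derivatives have total mass at most $C$. Hence $\partial_s\partial_u\psi$ is a vector measure of mass at most $C$. Integrating this measure represents $\psi$ as a superposition, of total weight at most $C$, of indicators of rectangles inside the square that encloses the disc.

These rectangles satisfy (13), so $|\int\psi\,d(P-Q)|\lesssim\eta\sqrt w$. It follows that $\chi\lesssim\eta/\sqrt w$. We may therefore write
$$\gamma_c=a\,(T-T_{\min}),\qquad T=s+\langle e,z\rangle=s+|e|u,\qquad|e|\le\vartheta,\quad a>0,$$
where $T_{\min}$ is the minimum of $T$ over $K$.

**Step 6. A cap of the true cost.** Put
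$$t_*=\sigma(1/8),\qquad I'=[\sigma(3/16),\sigma(15/16)],\qquad D'=K\cap\{T\le t_*\}.$$
Let $E=\{|u|>C_1L\}$. Choose $C_1$ so that $E$ has probability at most $n^{-2}$ under $\mu$, and also conditionally on each $s\in I$. Outside $E$ we have $|T-s|\le C_1\vartheta L\le1/100$. Hence
$$\{s\in I',\ T\le t_*\}\subset E.\tag{14}$$
The rectangle $R=\{\sigma(1/32)\le s\le\sigma(1/16),\ |u|\le8\}$ has $\mu(R)\ge1/64$, and $T\le t_*-1/32$ on it. We use it to bound the volume, shape and depth of $D'$, and then the unit $a$.

*Volume.* The area of the section of $D'$ at level $s$, divided by $|D|$, is log concave in $s$. It is at least $1/C$ at some level of $R$. By (14) it is $O(n^{-2})$ at some level in $I'$, which lies at most 12 units higher. Beyond that level it decays exponentially, so $|D'\setminus D|\lesssim n^{-2}|D|$. Consequently
$$|D|/64\le|D'|\le0.15|D|=v_j|K|/5.\tag{15}$$

*Shape.* For every unit vector $y$, Chebyshev's inequality under $\mu$ now shows that $|\langle y,x\rangle|\le16$ on at least half of $D'$. By (F1), the covariance of $D'$ has operator norm at most $C$. Define $\|y\|_*=\max_{x,x'\in D'}\langle y,x-x'\rangle$. Then (F1) and (F3) give
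$$\|y\|_*\lesssim d|y|,\qquad\mathbb E\|G\|_*\lesssim d\sqrt{\log d}.\tag{16}$$
Here and below we use that the expected norm of a centred Gaussian increases with its covariance.

*Depth.* Let $H=t_*-T_{\min}$. The rectangle gives $H\ge1/32$. By the definition of $k$, the cap $K_b(v_{j+k})$ lies in $\{s\le6-3k/16\}$. Its $\mu$ measure is $\frac34\,2^{-k}$, so by (F2) it contains a point with $|u|\le Ck$. Since $\vartheta$ is small, $T_{\min}\le6-k/8$. The two estimates together give $H\ge k/C$.

*Unit.* By (8) and (15), $aH\le3\Delta$. The function $F(t)=|K\cap\{T\le t\}|$ is log concave, and $F(t_*-1/32)\ge F(t_*)/C$ because of $R$. Hence
$$\log\big(F(t)/F(t_*)\big)\le C(t-t_*)\qquad(t\ge t_*).$$
Choose $t$ with $F(t)=v_0|K|/2$. By (8) and (15), $\log(5\cdot2^{j-1})\lesssim\Delta/a$, so $a(j+1)\lesssim\Delta$. In view of (10), we have proved
$$H\ge k/C,\qquad ak\lesssim\Delta,\qquad a/\sqrt w\lesssim\Delta.\tag{17}$$

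**Step 7. Linearisation.** Choose a smooth $\omega:\mathbb R\to[0,1]$, supported in $I'$ and equal to one on $[\sigma(3/8),\sigma(3/4)]$, with its first two derivatives bounded by $C$. Write (3) as $N=(N_1,N_\perp)$. By Lemma 2(c), $\int e^{|\langle y,N\rangle|/C}d\mu\le C$ for every unit vector $y$.

We claim that, for every $t\in\mathbb R\cup\{\infty\}$,
$$\int_{T\le t}N_1\,d\mu=\omega(t)+O(\vartheta L),\qquad\Big|\int_{T\le t}N_\perp\,d\mu-\omega(t)e\Big|\lesssim\vartheta^2L^2.\tag{18}$$

The corresponding integrals over $\{s\le t\}$ are exactly $\omega(t)$ and $0$. So it suffices to integrate $N$ against $\mathbf 1\{s+|e|u\le t\}-\mathbf 1\{s\le t\}$. By the Cauchy–Schwarz inequality, the set $E$ contributes $O(1/n)=O(\vartheta^2)$. Outside $E$, the difference of indicators vanishes off the slab $|s-t|\le C_1\vartheta L$. Since $N_1$ is bounded, this proves the first claim. It also proves the second if the slab misses $I'$.

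Otherwise the slab lies in $I$. Fix a unit vector $y\in\mathbb R^{d-1}$ and make two replacements.

First replace $\langle y,N_\perp(s,z)\rangle$ by $\langle y,N_\perp(t,z)\rangle$. By Lemma 2(c), the absolute difference has conditional mean $O(|s-t|)$. The total error over the slab is therefore $O(\vartheta^2L^2)$.

The integrand now depends only on $s$, $u$ and $\langle\Sigma_t^{-1}y,z\rangle$. Pass to the isotropic marginal on these at most three dimensions, and replace its density at level $s$ by its density at level $t$. By (6) this costs another $O(\vartheta^2L^2)$.

The integral over $s$ of the difference of indicators is $-|e|u=-\langle e,z\rangle$. Restoring $E$ at a cost of $O(1/n)$, we are left with
$$\omega(t)\,\mathbb E_\mu\big[\langle e,z\rangle\,\langle\Sigma_t^{-1}y,z-m_t\rangle\mid s=t\big]=\omega(t)\langle e,y\rangle .$$
The errors are uniform in $y$, so (18) follows.

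**Step 8. The mean of the correction.** Let $g(T)$ be the density of $P$ with respect to $\mu$ on $D$. We have $g(t_*)\mu(R)\le P(R)\lesssim w$, so $g(t_*)\lesssim w$. By (7), (11) and (14), $P(s\in I',T\le t_*)\le3\eta^2$. Choose $B=C\sqrt d\,L$ so that $\mu(|N|>B)\le n^{-2}$, which is possible by a union bound over coordinates.

For a fresh decision $X$, set $Y=N(X)$ if $X$ is uncontaminated, $T(X)>t_*$ and $|N(X)|\le B$. Set $Y=0$ otherwise. The variable $Y$ is used only in the analysis. For every unit vector $y$,
$$\mathbb P(Y\ne N(X))\le5\eta^2,\qquad\mathbb E\langle y,Y\rangle^2\lesssim w,\qquad\mathbb Ee^{|\langle y,Y\rangle|/C}\le C.\tag{19}$$

Let $\lambda=\mathbb EY_1$. By (11), $\int N_1\,dQ=\int\omega\,(-dq)\ge w$. The function $N_1$ is $C$-Lipschitz in $s$ and supported in $I'$, so it is a superposition of indicators of slabs with total weight at most $C$. By (13) and (19), $\lambda\ge w-C\eta\sqrt w\ge w/2$.

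Put $g_*=\min(g,g(t_*))$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb EY=(1-\varepsilon)\int Ng_*(T)\,d\mu+O(w/n).$$
The function $g_*(T)$ is a positive mixture of indicators $\mathbf 1\{T\le t\}$ with total weight $O(w)$. Apply (18) to each indicator, and subtract $e$ times the first estimate from the second. This gives
$$|\mathbb EY-\lambda(1,e)|\lesssim w\vartheta^2L^2.\tag{20}$$

**Step 9. Trimming and sampling error.** Let $X_1,\dots,X_{n'}$, with $n'=\lfloor n/2\rfloor$, be the second half of the sample. Put $n_0=\lceil500n\eta^2\rceil$, so that $n_0\ge d$. By (19) and Markov's inequality, with probability at least $0.99$ we have $Y_i\ne N(X_i)$ for at most $n_0$ indices.

Next use the exponential moment in (19), with a union bound over index sets and over a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $0.99$, every sum of at most $n_0$ of the $Y_i$ has norm at most $C_2n_0L$.

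The algorithm deletes at most $n_0$ of the vectors $N(X_i)$, in such a way that every sum of at most $n_0$ of the remaining vectors has norm at most $C_2n_0L$. It defines $\tilde c$ as the sum of the remaining vectors divided by $n'$.

On the two events above such a deletion exists, namely that of the indices with $Y_i\ne N(X_i)$. For any admissible deletion, $n'\tilde c$ and $\sum_iY_i$ differ by at most $n_0$ retained vectors $N(X_i)$ and at most $n_0$ vectors $Y_i$. Hence the average $\bar Y$ satisfies
$$|\tilde c-\bar Y|\lesssim\eta^2L.\tag{21}$$

By (F5), (16) and (19),
$$\mathbb E\|\bar Y-\mathbb EY\|_*\lesssim d\sqrt{w\log d/n}+d^2L^2/n .$$
Apply Markov's inequality with failure probability $0.05$. Combine the result with (20) and (21), divide by $\lambda\ge w/2$, and use (12). We obtain $\tilde c/\lambda=(1,e)+\xi$, where
$$\|\xi\|_*\lesssim d\sqrt{\frac{\log d}{nw}}+kd\rho L^5.\tag{22}$$

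**Step 10. The decision.** By (10), the right side of (22) is at most $Ck\sqrt{d\rho L^5}$. By (17) and the hypothesis, $\|\xi\|_*<H$.

Let $x^*$ minimise the true cost, and let $\hat x$ minimise $\langle\tilde c,\cdot\rangle$ over $K$. Every point $x$ of the segment $[x^*,\hat x]$ satisfies $\langle\tilde c,x-x^*\rangle\le0$. If $x$ also lies in $D'$, this gives
$$T(x)-T_{\min}\le\|\xi\|_*<H.$$
The segment therefore never reaches $\{T=t_*\}$. So $\hat x\in D'$ and $\gamma_c(\hat x)\le a\|\xi\|_*$. Now (17) and (22) give (4). The excluded events have total probability less than $1/10$. ∎

### Appendix A.4. Lower Bounds

We use the inequalities of Fano, Pinsker, and Bretagnolle and Huber [28], and two further facts.

- Tilting a law by $e^Y$, with $|Y|\le3$, gives a law at Kullback–Leibler divergence $O(\mathbb EY^2)$ from it. Indeed, every intermediate tilt has bounded density ratio, so it gives $Y$ a variance of this order.
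- Two laws within total variation distance $\varepsilon$ can be made identical by contamination at level $\varepsilon$ [29].

**Proof of Theorem 2.** Let $K=[0,6]\times\{z\in\mathbb R^{d-1}:\|z\|_1\le1\}$. For $\theta\in(0,1]$ and a signed coordinate vector $e$, let $P_e$ be the Gibbs law of temperature one with cost $x_0-\theta\langle e,z\rangle$. Let $P_0$ be the law with $\theta=0$.

By central symmetry, the cheaper half of $K$ is the set where the cost is at most 3. It contains $\{x_0\le2\}$, which has probability at least $1-\exp(-2)>3/4$. So Assumption 2 holds. Also $\Delta\le1+\theta\le2$.

A decision with suboptimality below $\theta/2$ has $\langle e,z\rangle>1/2$, and therefore identifies $e$. Under $P_0$ we have $\mathbb Ez_i^2=2/(d(d+1))$, so $\mathrm{KL}(P_e\|P_0)\lesssim\theta^2/d^2$.

Take $\theta=\min\{1,C^{-1}d\sqrt{\log d/n}\}$ and let the contaminating law be $P_e$ itself. Fano's inequality over the $2(d-1)\ge4$ choices of $e$ gives an error probability of at least $1/4$.

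If $\varepsilon>0$, we may instead take $\theta=\min\{1,d\varepsilon/C\}$. Then $P_e$ and $P_{-e}$ are within total variation distance $\varepsilon$, and the error probability is at least $1/2$. The larger of the two values of $\theta$ proves the theorem. ∎

**Proof of the converse in Theorem 3.** Let
$$K=[0,\kappa/3]\times\{(z_1,z')\in\mathbb R\times\mathbb R^{d-2}:|z_1|+|z'|\le1\}.$$
Its inradius is $1/\sqrt2$ and its diameter is at most $2\kappa/3$, so $\kappa(K)\le\kappa$. Put $\beta=36\alpha/\kappa\le3/2$. For $\theta\in(0,1]$, let $P_\pm$ have density proportional to $\exp(-\beta(x_0\pm\theta z_1))$.

The event $\{x_0\le\kappa/6\}$ shows that both laws are at distance at least $\frac12\tanh(3\alpha)\ge\alpha$ from uniform. Their unit cost vectors are at least $\theta$ apart. Under the uniform law $\mathbb Ez_1^2=2/(d(d+1))$, so $\mathrm{KL}(P_+\|P_-)\lesssim\beta^2\theta^2/d^2$.

Every test between the two laws has an error probability of at least $\frac14e^{-n\mathrm{KL}}$. This is at least $\delta$ when
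$$\theta=\min\Big\{1,\frac d{C\beta}\sqrt{\log(1/\delta)/n}\Big\}.$$
When $\theta=\min\{1,d\varepsilon/(C\beta)\}$, contamination can make the two laws identical. An estimate within $\theta/2$ of the truth gives a correct test, so the claim follows. ∎

### Appendix A.5. Coverage, Efficiency and Ellipsoids

**Proof of Theorem 4.** (a) Given their costs, the $x_i$ are independent and uniform on their sections. So $W(c)$ has exactly the resampling law. That law is continuous, because $Z(c)$ has a conditional density on $c^\perp$.

(b) Take $h=0$ first. Then $n^{-1}\sum_iV_i(c)\to I_0$ almost surely, and $I_0$ is positive definite on $c^\perp$. The summands of $Z(c)$ are bounded. By Lindeberg's theorem, $Z(c)/\sqrt n$ tends to $\mathcal N(0,I_0)$, both conditionally on the costs and unconditionally. This gives the limit of the threshold, which persists under contiguous alternatives.

The covariance of $x_i-m_i(c)$ with the score $-\langle h,x_i-\mathbb EX\rangle/\tau$ is $-I_0h/\tau$. By Le Cam's third lemma [20], the limit of $Z(c)/\sqrt n$ under the alternative is $\mathcal N(-I_0h/\tau,I_0)$. This gives the stated noncentrality.

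(c) The eigenvalues are affine invariant. So we may write $X=(s,z)$, isotropic and log concave, with $s$ an affine function of the cost. Then
$$I_1=\mathrm{Id},\qquad I_0=\mathbb E\Sigma_s=\mathrm{Id}-\mathbb E\,m_sm_s^\top .$$
Thus $e_i\le1$ and $\sum_i(1-e_i)=\mathbb E|m_s|^2$.

For a unit vector $y$, (F2) bounds the conditional density of $\langle y,z\rangle$ at $u$ by $Ce^{-|u|/C}/p(s)$. This has two consequences. First, $y^\top\Sigma_sy\ge p(s)^2/C$, so $e_i\ge1/C$ by Lemma 2(a). Second, Jensen's inequality gives $\langle y,m_s\rangle\le C\log(C/p(s))$.

The last bound holds for every unit $y$, so it also bounds $|m_s|$. Therefore
$$\mathbb E|m_s|^2\lesssim\int p\log^2(C/p)\lesssim\int\sqrt p\le C,$$
by the decay in (F2). ∎

**Proof of Proposition 1.** Make $K$ isotropic and let $\Lambda(\theta)=\log\int_Ke^{\langle\theta,x\rangle}dx$. Then $\nabla\Lambda$ is a diffeomorphism onto the interior of $K$, with $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda(0)=\mathrm{Id}$.

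Suppose that the Gibbs component has natural parameter $\theta$ and weight $t\in(0,1)$. The pseudo true parameter matches the mean of the mixture, so it solves $\nabla\Lambda(\theta_t)=t\nabla\Lambda(\theta)$. As $t\to0$, this gives $\theta_t=t\nabla\Lambda(\theta)+o(t)$.

If $\theta_t$ is always parallel to $\theta$, then so is $\nabla\Lambda(\theta)$. Hence $\Lambda$ is constant on spheres. The uniform law on $K$ is then rotation invariant, so $K$ is a ball. The converse follows from the symmetry of the ball about the axis through $\theta$. ∎
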